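# Semiparametric CAViaR up to the Unit Root: Minimax Rates via Sieve Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratz (2022) models the Value-at-Risk (VaR) as an autoregression driven by an unknown function of the covariates, which he estimates with a ReLU network. We ask how the persistence of this recursion affects the estimation of the function. For every lag polynomial without explosive roots, we determine the exact minimax rates for the shape of the function and for the VaR. Both follow from one equation in the impulse response. At a simple unit root, a function of $d$ variables with smoothness $s$ is recovered at the rate $n^{-s/(s+d)}$ instead of the classical $n^{-s/(2s+d)}$. This is faster than $n^{-1/2}$ when $s>d$. The VaR itself becomes as hard to forecast as a regression in dimension $2d$. A ReLU sieve fitted by quantile regression attains the rate for the function up to logarithms. We also show that a fitted recursion which is left to run over a long hold-out period can be inconsistent, however it was estimated.

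**Keywords:** Sieve Estimation, Neural Networks, Value-at-Risk, CAViaR, Unit Roots, Minimax Rates

## 1 Introduction

Financial risk is persistent, and most dynamic risk models therefore contain an autoregressive term. The CAViaR model of Engle and Manganelli (2004) applies such a term directly to the conditional quantile. Ratz (2022) proposed the semiparametric version

$$f_t=\sum_{j=1}^p\beta_jf_{t-j}+\phi(x_{t-1}),\qquad t=1,\dots,n, \tag{1.1}$$

in which the news impact function $\phi$ is estimated by a neural network. His convergence theory concerns a regression without the recursion. In (1.1), however, each value $\phi(x_t)$ enters many later quantiles. This supplies more information about $\phi$, but it also lets the approximation error of the sieve accumulate. Which of the two effects prevails?

The closest results that we know concern stable recursions. Linton and Mammen (2005) estimate the news impact function of a semiparametric ARCH($\infty$) model at the usual regression rate. Similar rates hold for stable Hammerstein systems (Greblicki and Pawlak, 2008). Deng, Shen and Chan (2026) give neural network rates and a minimax lower bound for nonparametric GARCH under a stability restriction. For Barron's (1993) class, which Ratz uses, Ma and Yang (2026) find the minimax rate of i.i.d. regression up to logarithms. The unit root literature points in both directions: integrated regressors accelerate parametric estimation (Stock, 1987) but slow down kernel regression (Wang and Phillips, 2009).

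The present article answers the question uniformly over stable, nearly integrated and integrated recursions, including seasonal and repeated roots. Let $V(m)$ be the sum of the first $m$ squared impulse responses. The right bias-variance balance for a sieve of order $r$ turns out to be

$$(\text{approximation error})^2\times V(n/r)\ \asymp\ r/n .$$

The error accumulates over only $n/r$ periods, because $r$ further parameters suffice to correct the recursion at $r$ dates. A ReLU network can make these corrections itself, by memorizing the covariates of those dates. Conversely, we show that within blocks of this length a wrong function always leaves a visible error. Persistence therefore improves the estimation of $\phi$. With one lag, the improvement stops once the memory of the recursion reaches $n/r$.

Section 2 sets up the estimators and states the results for $\phi$. Section 3 turns to VaR forecasts and Section 4 concludes. All proofs are in the Appendix.

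## 2 Formalization of the Estimation

### 2.1 The Semiparametric CAViaR

We observe $y_1,\dots,y_n$ and covariates $x_0,\dots,x_{n-1}\in\chi=[0,1]^d$, adapted to a filtration $(\mathcal F_t)$. The conditional $\alpha$-quantile $f_t$ of $y_t$ follows (1.1), with unknown non-random initial values in $[-n,n]^p$. Put $\psi(u)=\max\{-1,\min\{u,1\}\}$ and fix $K\ge2$.

**Assumption 2.1 (Conditional distribution).** For all $u$, the number $P(y_t\le f_t+u\mid\mathcal F_{t-1})-\alpha$ lies between $\psi(u)/K$ and $K\psi(u)$.

No moments are required. Returns $R_t=\sigma_t\epsilon_t$ with an unbounded predictable scale are covered by taking $y_t=-\log|R_t|$, provided the i.i.d. variables $\log|\epsilon_t|$ have a bounded, positive, continuous density.

**Assumption 2.2 (Nature of the covariates).** The process $(x_t)$ is a stationary Markov chain whose transition density takes values in $[1/K,K]$.

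The covariate $x_t$ may depend on the shock $y_t-f_t$ of the same period.

**Assumption 2.3 (No explosive roots).** The vector $\beta$ lies in the compact set $\mathcal B$ of those $b\in\mathbb R^p$ for which $1-\sum_jb_jz^j=\prod_{i=1}^p(1-\rho_iz)$ with all $|\rho_i|\le1$.

**Assumption 2.4 (Function space).** For some $A\in(0,1]$, the function $\phi$ lies in one of the following two classes $\Phi$.

- The Hölder ball of smoothness $s$ and radius $A$. We then set $\kappa=s/d$.
- The Barron ball of real functions $\phi(x)=\int e^{i\omega'x}\tilde\phi(\omega)\,d\omega$ with $\int(1+|\omega|)|\tilde\phi(\omega)|\,d\omega\le A$. We then set $\kappa=1/2+1/d$.

Lower bounds are proved in the *reference model*. There $\beta$ is known, the initial values are zero, and the $x_t$ are i.i.d. uniform. The shocks $y_t-f_t$ are i.i.d. normal with variance one and $\alpha$-quantile zero, independent of the covariates. We take $K$ large enough to include this model.

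### 2.2 Sieve Order

Define the impulse responses by $(1-\sum_jb_jz^j)^{-1}=\sum_{l\ge0}a_l(b)z^l$. Write $a_l=a_l(\beta)$ and

$$V(u)=\sum_{0\le l<u}a_l^2 .$$

**Definition 2.1 (Effective sieve order).** Let $r_n$ be the smallest integer $r\ge1$ such that

$$A^2r^{-2\kappa}\,V(n/r)\le r/n, \tag{2.1}$$

and put $\delta_n=Ar_n^{-\kappa}$.

We assume throughout that $r_n\ge\log n$, which holds for large $n$ whenever $A$ is fixed. Constants $c,C>0$ depend only on $p,d,s,\alpha,K$. All statements hold for $n$ beyond a threshold that depends only on these quantities and, where it appears, on a tolerance $\eta$. In particular, $\beta$ and $A$ may vary with $n$.

The distance between two quantile paths is measured by

$$D(q,f)=\sum_{t=1}^n\psi(q_t-f_t)^2 ,$$

whose square root is a metric. For functions we use

$$\nu(h)=E\min\{|h(U)-h(U')|,1\},$$

with $U,U'$ independent and uniform on $\chi$. For uniformly bounded $h$, this is equivalent to the $L_1$ distance from $h$ to the constants. The functional $\nu$ is subadditive, and

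$$\min\{|\lambda|,1\}\,\nu(h)\le\nu(\lambda h)\le\max\{|\lambda|,1\}\,\nu(h). \tag{2.2}$$

### 2.3 Sieve Estimation

We consider two estimators. The first uses Ratz's criterion with a deeper, sparse network. The second removes all logarithmic losses and adapts to the persistence.

**The ReLU sieve.** Let $S=\lceil r_n\log^3n\rceil$. Consider ReLU networks $g$, with skip connections allowed, that have at most $\log^3n$ hidden layers and at most $S$ non-zero parameters, each bounded by $n^{p+3}$. A parameter $\theta=(b,\iota,g)$ consists of $b\in\mathcal B$, initial values $\iota\in[-n,n]^p$ and such a network. It generates a path $q_t(\theta)$ through (1.1). The estimator $\tilde\theta$, with network $\tilde g$, minimizes

$$\sum_{t=1}^n\ell_\alpha(y_t-q_t(\theta)),\qquad \ell_\alpha(u)=u(\alpha-\mathbb 1\{u<0\}),$$

up to an additive error of one.

**The corrected sieve.** Here we allow periodic corrections of the path, in the spirit of intercept corrections (Clements and Hendry, 1996). Define a countable set of candidates $\theta$, with probabilities $w_1(\theta)$, by the following draws.

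1. Draw $r$ uniformly from $\{1,\dots,\lfloor n/p\rfloor\}$ and put $m=\lceil n/r\rceil$.
2. Draw $(b,\iota,\mu)$ uniformly from a minimal $n^{-2p-1}$-net inside $\mathcal B\times[-n,n]^p\times[-2,2]$.
3. Draw $g$ uniformly from a set $\Phi_r\subset\Phi$ of at most $e^r$ functions that approximates $\Phi$ within $CAr^{-\kappa}$ in $L_2$ (Lemma 5.2).
4. Draw integers $z_{ki}$, for $1\le k\le r$ and $1\le i\le p$, independently with probabilities $2^{-|z|}/3$.

Call $(v_j)_{j\ge0}$ a *free solution* if $v_j=\sum_ib_iv_{j-i}$ for $j\ge p$. Fix a basis $v^1,\dots,v^p$ of the free solutions that is orthonormal for $\|v\|_m^2=\sum_{j<m}v_j^2$. The path $q_t(\theta)$ is the solution of (1.1) with parameters $(b,\iota,g+\mu)$, plus the corrections

$$\sum_{k:\,km\le t}\ \sum_{i=1}^pz_{ki}\,v^i_{t-km}.$$

The forecast $\hat q_t$ is the smallest solution of

$$\sum_\theta w_t(\theta)\,\psi(q_t(\theta)-\hat q_t)=0. \tag{2.3}$$

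A solution exists because the left side is continuous in $\hat q_t$ with limits $\pm1$. With $\vartheta=1/(16K)$ and $I_t=\alpha-\mathbb 1\{y_t\le\hat q_t\}$, the weights are updated by

$$w_{t+1}(\theta)=w_t(\theta)\big[1+\vartheta I_t\,\psi(q_t(\theta)-\hat q_t)\big]. \tag{2.4}$$

This is a clipped form of the Prod rule (Cesa-Bianchi, Mansour and Stoltz, 2007; Gaillard, Stoltz and van Erven, 2014). Finally, put $J(\theta)=-\log w_1(\theta)$. Let $\hat\theta$ minimize $D(q(\theta),\hat q)+J(\theta)$, and let $\hat g$ be its function component.

If $\beta$ is known, we replace $\mathcal B$ by $\{\beta\}$ in both estimators.

### 2.4 Asymptotic Properties

Assumptions 2.1–2.4 are in force from now on.

**Theorem 2.1 (Minimax rate for the nonparametric part).** For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that (i) and (ii) hold with probability at least $1-\eta$.

(i) We have

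$$\inf_{\lambda\in\mathbb R}\ \nu\Big(\frac{\phi-\lambda\hat g}{C_\eta\delta_n}\Big)\le\eta .$$

If $\beta$ is known, this holds with $\lambda=1$.

(ii) If $p=1$, then $\min\{\nu(\hat g-\phi),\nu(\phi)\}\le C_\eta\delta_n$, also when $\beta$ is unknown.

(iii) Conversely, for every $\beta\in\mathcal B$ and every estimator $\check g$, there is a $\phi\in\Phi$ such that in the reference model

$$P\Big(\inf_\lambda\nu\big((\phi-\lambda\check g)/\delta_n\big)\ge c\Big)\ge\tfrac12 .$$

Part (i) says that, up to location and scale, the error at a random point is $\mathcal O_P(\delta_n)$. Part (ii) treats the one-lag model that Ratz fits. Unless $\phi$ is itself within $\mathcal O(\delta_n)$ of a constant, it is recovered in $L_1$ at the rate $\delta_n$, up to its intercept.

The factor $\lambda$ cannot be dropped in general when $p\ge2$. Compare the lag polynomial $1-z$ and the function $\phi$ with $(1-z)(1-\rho z)$ and $(1-\rho)\phi$. For $0\le\rho\le1/2$ and zero initial values, the two paths differ by at most $2\rho$. With normal shocks, the scale therefore cannot be estimated faster than $n^{-1/2}$.

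**Theorem 2.2 (Rate of convergence for the ReLU sieve).** Suppose also that $E\exp(|y_t-f_t|/K)\le K$ for all $t$. With probability tending to one,

$$D(q(\tilde\theta),f)\le Cr_n\log^9n .$$

Parts (i) and (ii) of Theorem 2.1 hold for $\tilde g$, with $\delta_n\log^Cn$ in place of $\delta_n$.

### 2.5 Comparison to Stable Recursions

For $p=1$, define the memory $H=\min\{n,1/(1-|\beta|)\}$. Then $V(m)\asymp\min\{m,H\}$ for $1\le m\le n$. For a fixed lag polynomial whose roots on the unit circle have largest multiplicity $k$, partial fractions give $V(m)\asymp m^{2k-1}$. Solving (2.1) with $A=1$ gives the following orders. The last column is the squared VaR error of Section 3.

| Recursion | $\delta_n$ | $r_n/n$ |
|---|---|---|
| Fixed and stable | $n^{-\kappa/(2\kappa+1)}$ | $n^{-2\kappa/(2\kappa+1)}$ |
| $p=1$, $H\le n^{\kappa/(\kappa+1)}$ | $(nH)^{-\kappa/(2\kappa+1)}$ | $H(nH)^{-2\kappa/(2\kappa+1)}$ |
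| $p=1$, $H\ge n^{\kappa/(\kappa+1)}$ | $n^{-\kappa/(\kappa+1)}$ | $n^{-\kappa/(\kappa+1)}$ |
| Unit root of multiplicity $k$ | $n^{-k\kappa/(\kappa+k)}$ | $n^{-\kappa/(\kappa+k)}$ |

The first row contains the exponents of Stone (1982) and of Ma and Yang (2026). In the second row, memory multiplies the sample size. In the third, the gain has saturated, which happens long before the local-to-unity range $H\asymp n$.

For the Barron ball, a simple unit root improves $\delta_n$ from $n^{-(d+2)/(4d+4)}$ to $n^{-(d+2)/(3d+2)}$. In high dimensions, the familiar $n^{-1/4}$ thus becomes $n^{-1/3}$.

The usual sieve calculation (Chen and Shen, 1998) compares the estimator with one fixed approximation of $\phi$. This would put $V(n)$ in place of $V(n/r)$ in (2.1). For the Barron ball at a simple unit root, the resulting balance is $r/n\asymp n^{-1/(d+1)}$. Our results show that this apparent curse of dimensionality does not occur.

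## 3 Nonparametric VaR Forecasts

For a forecast $q_t$ made at time $t-1$, Assumption 2.1 makes $\psi(q_t-f_t)^2$ equivalent to the squared conditional coverage error $(P(y_t\le q_t\mid\mathcal F_{t-1})-\alpha)^2$.

**Theorem 3.1 (Minimax rate for the VaR).** The one-step forecasts (2.3) satisfy

$$n^{-1}E\,D(\hat q,f)\le Cr_n/n .$$

Conversely, take any $\beta\in\mathcal B$ and any estimate $\check q$ of the path, even one that uses the whole sample. Then $n^{-1}E\,D(\check q,f)\ge cr_n/n$ in the reference model for some $\phi\in\Phi$.

For Hölder functions and a simple unit root, the rate is $n^{-2s/(2s+2d)}$. This is Stone's rate in dimension $2d$.

A common way to forecast is to estimate (1.1) once and then feed it the new covariates. Such a forecast does not use the recent $y_t$ directly, and this has a cost.

**Theorem 3.2 (Hold-out forecasts).** Let $1\le m\le n/2$ and $m<t\le n$. Let $\check q_t$ be any function of $x_0,\dots,x_{t-1}$ and $y_1,\dots,y_{t-m}$. For every $\beta\in\mathcal B$ there is a $\phi\in\Phi$ such that in the reference model

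$$E\,\psi(\check q_t-f_t)^2\ge c\min\{\delta_n^2V(m),1\}.$$

Take a simple unit root, $A=1$ and a hold-out period $m\asymp n$. The bound stays away from zero whenever $\kappa\le1$, which includes the Barron ball in every dimension $d\ge2$. No estimate of the correctly specified recursion then gives uniformly consistent hold-out forecasts. The updated forecasts (2.3) still have average squared coverage error below $Cn^{-1/3}$.

## 4 Conclusion

Persistence makes the nonparametric part of the semiparametric CAViaR easier to estimate and the VaR harder to forecast. Equation (2.1) gives the exact size of both effects. It also shows that persistent recursions call for larger networks than ordinary regressions.

The results are statistical, and we make no claim that the estimators can be computed efficiently. Assumption 2.2 excludes covariates with overlapping lags and covariates that inherit the persistence of $f_t$, such as raw lagged returns. These designs, and inference on $\beta$ near the unit circle, are not treated here.

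## 5 Appendix

Write $\Delta_t(\theta)=q_t(\theta)-f_t$. For a fixed parameter of either sieve,

$$\Delta_t=d_t+\sum_{l=0}^{t-1}h_l(x_{t-1-l}),\qquad h_l=a_l(b)g-a_l\phi, \tag{5.1}$$

where $d_t$ is non-random.

### 5.1 Auxiliary Results

The first lemma is an elementary inequality of the type studied by Turán (1984).

**Lemma 5.1 (Doubling).** For $b\in\mathcal B$ and $m\ge p$, every free solution satisfies $\|v\|_{2m}\le C\|v\|_m$.

*Proof.* Let $k=\lfloor m/p\rfloor\ge m/(2p)$. The polynomial $\prod_i(1-\rho_i^kz^k)$ is the product of the lag polynomial and a polynomial of degree at most $pk-p$. It therefore annihilates $v$ at all indices $j\ge pk$, which gives

$$|v_j|\le\sum_{i=1}^p\binom pi|v_{j-ik}| .$$

Hence $\|v\|_{M+k}\le2^p\|v\|_M$ for $M\ge m$. Apply this $2p$ times. ∎

The impulse response is a free solution, with $a_0(b)=1$ and $|a_l(b)|\le(l+1)^{p-1}$. So there is a $\gamma=\gamma(p)$ with

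$$V(Mu)\le CM^\gamma V(u)\qquad(M\ge1,\ u>0). \tag{5.2}$$

Inequality (2.1) holds at $r_n$ and fails at $r_n-1$. Together with $1\le V(u)\le\lceil u\rceil^{2p-1}$, this gives

$$c\,\frac{r_n}n\le\delta_n^2V(n/r_n)\le\frac{r_n}n,\qquad cn^{-2p}\le\delta_n^2\le\frac{r_n}n\le Cn^{-\kappa/(p+\kappa)}. \tag{5.3}$$

Let $\pi$ be the stationary law of the covariates. Its density is at most $K$. One transition maps a function $h$ to a function bounded by $K\|h\|_2$, and each further transition contracts its oscillation by the factor $1-1/K$. If $\pi(h)=0$, the autocovariances of $h(x_t)$ are therefore at most $C(1-1/K)^j\|h\|_2^2$ in absolute value. Thus, for non-random $c_t$,

$$E\Big(\sum_tc_th(x_t)\Big)^2\le C\|h\|_2^2\sum_tc_t^2. \tag{5.4}$$

**Lemma 5.2 (Covering and packing).**

(a) The sets $\Phi_r$ of Section 2.3 exist.

(b) For all large $r$ there are $N=\lceil e^r\rceil$ functions $\phi_j\in\Phi$ such that, for all $j\ne k$ and $|\lambda|\le1$,

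$$\nu\big((\phi_j-\lambda\phi_k)/(Ar^{-\kappa})\big)\ge c .$$

*Proof.* (a) For Hölder balls this is the entropy bound of Kolmogorov and Tikhomirov (1959). For the Barron ball, multiply $\phi$ by a smooth cutoff that equals one on $\chi$ and is supported in $(-\pi,\pi)^d$. The transform of the cutoff decays rapidly, so the Fourier coefficients of the product satisfy $\sum_k(1+|k|)|c_k|\le CA$. The diagonal operator $\ell_1\to\ell_2$ with entries $j^{-1/d}$ has $r$-th entropy number $\mathcal O(r^{-1/2-1/d})$ (Carl, 1981). This gives the cover, and its centres can be moved into $\Phi$ by doubling the radius.

(b) For $G=R^d$ there are orthonormal functions $e_1,\dots,e_G$ with integral zero such that

$$\Big\|\Big(\sum_ie_i^2\Big)^{1/2}\Big\|_1\ge c\sqrt G,\qquad cAG^{-\kappa-1/2}\sum_i\sigma_ie_i\in\Phi\quad\text{for all signs }\sigma_i .$$

In the Hölder case, take rescaled copies of a smooth bump with integral zero on the $R^d$ subcubes. In the Barron case, take $\sqrt2\cos(2\pi k'x)$ for $k\in\{1,\dots,R\}^d$. Their squares sum to at most $2G$, and after the cutoff each has Fourier norm at most $CR$.

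For independent sign vectors $\sigma,\sigma'$ and $|\lambda|\le1$, put $h=\sum_i(\sigma_i-\lambda\sigma_i')e_i$. The norm $\|h\|_1$ is a convex, $\sqrt2$-Lipschitz function of $(\sigma,\sigma')$. Its mean is at least $c\sqrt G$ by the inequalities of Jensen and Khintchine. Such a function falls $t$ below its mean with probability at most $Ce^{-ct^2}$ (Talagrand, 1988). It is also $\sqrt G$-Lipschitz in $\lambda$, so a grid of bounded size controls all $\lambda$. Hence $\inf_{|\lambda|\le1}\|h\|_1\ge c\sqrt G$, except with probability $Ce^{-cG}$.

Choose $G\asymp r$ with a large enough constant and draw $N$ sign vectors. With positive probability the last bound holds for all pairs. For each pair, $X=|h(U)-h(U')|/\sqrt G$ has $EX\ge c$ and $EX^2\le8$. The Paley–Zygmund inequality gives $P(X\ge c')\ge c'$, and rescaling proves (b). ∎

### 5.2 Correcting the Recursion

**Lemma 5.3 (Approximation of the path).** For the corrected sieve,

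$$E\inf_\theta\Big\{\sum_t\Delta_t(\theta)^2+J(\theta)\Big\}\le Cr_n .$$

*Proof.* Take $r=r_n$ and $g\in\Phi_r$ with $\|g-\phi\|_2\le C\delta_n$. Put $h=g-\phi-\pi(g-\phi)$, so that $\pi(h)=0$ and $\|h\|_2\le C\delta_n$. Let $(b,\iota,\mu)$ be the net point closest to the triple formed by $\beta$, the true initial values and $-\pi(g-\phi)$.

We have $|f_t|\le Cn^p$ and $\sum_{l<n}|a_l(b)|\le n^p$. Rounding to the net therefore moves the path by $\mathcal O(1/n)$, and it moves each $a_l$ with $l<n$ by $\mathcal O(n^{-2})$. We may ignore the first error. By the second bound, Lemma 5.1 and (5.3),

$$m\,\delta_n^2\sum_{l<2m}a_l(b)^2\le C. \tag{5.5}$$

Without corrections, the error at time $t$ is $\sum_{i<t}a_{t-1-i}(b)h(x_i)$. With corrections, the error at time $km+j$, for $0\le j<m$, is

$$R_k(j)+\sum_{i=0}^{j-1}a_{j-1-i}(b)\,h(x_{km+i}). \tag{5.6}$$

Here $R_0=0$ and $R_{k+1}=R_{k+1}^-+\sum_iz_{k+1,i}v^i$, where

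$$R^-_{k+1}(j)=R_k(m+j)+\sum_{i=0}^{m-1}a_{m+j-1-i}(b)\,h(x_{km+i}),\qquad j\ge0 .$$

All of these are free solutions. Choose $z_{k+1,i}$ as minus the $i$-th coordinate of $R^-_{k+1}$, rounded to an integer. Corrections that start after time $n$ are set to zero. Then $\|R_k\|_m^2\le p/4$ on every block of the sample.

Lemma 5.1, (5.4) and (5.5) give $E\|R^-_{k+1}\|_m^2\le C$, and hence $E|z_{ki}|\le C$. Therefore $EJ(\theta)\le C(r_n+\log n)$. By (5.4) and (5.5) again, the squares of (5.6) have expected sum at most $C$ on each of the at most $r_n+1$ blocks. ∎

**Proof of the upper bound in Theorem 3.1.** By (2.3), the update (2.4) preserves total mass one. Write $\psi_t=\psi(q_t(\theta)-\hat q_t)$. From $w_{n+1}(\theta)\le1$ and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get

$$\vartheta\sum_tI_t\psi_t-\vartheta^2\sum_t\psi_t^2\le J(\theta).$$

Let $\bar I_t=E[I_t\mid\mathcal F_{t-1}]$. By Hoeffding's lemma,

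$$M(\theta)=\exp\Big\{\vartheta\sum_t(\bar I_t-I_t)\psi_t-\vartheta^2\sum_t\psi_t^2\Big\}$$

has mean at most one. So does $\bar M=\sum_\theta w_1(\theta)M(\theta)$, and $\log M(\theta)\le J(\theta)+\log\bar M$. Hence, simultaneously for all $\theta$,

$$\sum_t(\bar I_t\psi_t-2\vartheta\psi_t^2)\le\vartheta^{-1}\big(2J(\theta)+\log\bar M\big).$$

Put $s_t=\psi(f_t-\hat q_t)$. Assumption 2.1 gives $\bar I_t=k_ts_t$ with $k_t\in[1/K,K]$. Also $|\psi_t-s_t|\le|\Delta_t|$. It follows that

$$\bar I_t\psi_t-2\vartheta\psi_t^2\ \ge\ \frac{s_t^2}{2K}-\frac K2\Delta_t^2-4\vartheta(s_t^2+\Delta_t^2)\ \ge\ \frac{s_t^2}{4K}-K\Delta_t^2 .$$

Take the infimum over $\theta$ and then expectations. Since $E\log\bar M\le0$, Lemma 5.3 gives $E\,D(\hat q,f)\le Cr_n$. ∎

The definition of $\hat\theta$, the triangle inequality and Lemma 5.3 now give

$$E\big[D(q(\hat\theta),f)+J(\hat\theta)\big]\le Cr_n. \tag{5.7}$$

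### 5.3 From the Path to the Function

**Lemma 5.4 (Accumulated errors do not cancel).** Let $\Delta_t$ have the form (5.1), with any non-random $d_t$ and $h_l$. Let $1\le m\le n/2$, $\tau>0$ and $\eta\in(0,1]$. Suppose that for some unit vector $u\in\mathbb R^m$,

$$\sum_{l<m}\nu(u_lh_l/\tau)\ge\eta. \tag{5.8}$$

Then, for a constant $c_0>0$ depending only on $K$:

(a) $E\big[\,|\psi(\Delta_t)|\ \big|\ x_0,\dots,x_{t-m-1}\big]\ge c_0\eta\min\{\tau,1\}$ for $t>m$.

(b) $P\big(\sum_t\psi(\Delta_t)^2\le c_0n\eta^2\min\{\tau^2,1\}\big)\le e^{-c_0\eta n/m}$.

Condition (5.8) holds with $\tau=\varepsilon\sqrt{V(m)}$ whenever

$$\nu\big(h_l/(a_l\varepsilon)\big)\ge2\eta\quad\text{for all }l<m\text{ with }|a_l|\ge1/n. \tag{5.9}$$

*Proof.* Put $W_t=\min\{|\Delta_t|/\tau,1\}$ and $\nu_l=\nu(u_lh_l/\tau)$. Note that $|\psi(\Delta_t)|\ge\min\{\tau,1\}W_t$.

Condition on $x_0,\dots,x_{t-m-1}$ and split the chain as in Nummelin (1978). At each later date, an independent coin shows heads with probability $1/K$. On heads the new state is uniform, and otherwise it is drawn from the residual kernel. Let $\mathcal I$ be the set of $l<m$ for which the coins at both $t-1-l$ and $t-l$ show heads. Given the coins and all other states, the variables $x_{t-1-l}$ with $l\in\mathcal I$ are independent and uniform.

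Under this conditioning, $\Delta_t/\tau$ is a constant plus $Y=\sum_{l\in\mathcal I}h_l(U_l)/\tau$. With an independent copy $Y'$,

$$2EW_t\ge E\min\{|Y-Y'|,1\}.$$

The difference $Y-Y'$ has the law of $\sum_{\mathcal I}\sigma_lX_l$, where $X_l=|h_l(U_l)-h_l(U_l')|/\tau$ and the $\sigma_l$ are independent signs. By Paley–Zygmund and Cauchy–Schwarz, with probability at least $3/16$ over the signs,

$$\Big|\sum_{\mathcal I}\sigma_lX_l\Big|\ge\frac12\Big(\sum_{\mathcal I}X_l^2\Big)^{1/2}\ge\frac12\sum_{\mathcal I}|u_l|X_l .$$

The variables $\min\{|u_l|X_l,1\}$ are independent with means $\nu_l$, so

$$E\min\Big\{\sum_{\mathcal I}|u_l|X_l,1\Big\}\ge1-\prod_{\mathcal I}(1-\nu_l)\ge\frac12\cdot\frac{\sum_{\mathcal I}\nu_l}{\max\{1,\sum_{l<m}\nu_l\}} .$$

Each $l$ lies in $\mathcal I$ with probability $K^{-2}$. Averaging gives

$$E[W_t\mid x_0,\dots,x_{t-m-1}]\ge c\eta,$$

which proves (a).

For (b), note that $W_{t-m}$ is a function of $x_0,\dots,x_{t-m-1}$ and that $e^{-W_t}\le1-W_t/2$. Condition successively within each residue class modulo $m$, and combine the classes by Hölder's inequality. This yields

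$$E\exp\Big(-\frac1m\sum_{t>m}W_t\Big)\le\exp\Big(-\frac{c\eta(n-m)}{2m}\Big).$$

By Markov's inequality, $\sum_tW_t>c\eta n/8$ except with probability $e^{-c\eta n/(8m)}$. Cauchy–Schwarz gives (b).

Under (5.9), take $u_l=a_l/\sqrt{V(m)}$. By (2.2), $\nu_l\ge2\eta a_l^2/V(m)$ whenever $|a_l|\ge1/n$. These indices carry at least half of $V(m)$, because $V(m)\ge1$. ∎

**Lemma 5.5 (A close path implies a close function).** Fix $\eta\in(0,1)$. Let $T=Mr_n$ with $1\le M\le\log^{10}n$, and let $\Theta'$ be a non-random set of at most $e^T$ parameters. With probability at least $1-2e^{-T}$, every $\theta\in\Theta'$ with $D(q(\theta),f)\le T$ has the following properties.

(i) With $\varepsilon=C_\eta M^{(1+\gamma)/2}\delta_n$, we have $\nu((\phi-\lambda g)/\varepsilon)<\eta$ for some $|\lambda|\le n^p$. If $b=\beta$, this holds with $\lambda=1$.

(ii) If $p=1$, then $\min\{\nu(g-\phi),\nu(\phi)\}\le CM\delta_n$.

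*Proof.* By a union bound, it suffices to show that a fixed $\theta$ violating (i) or (ii) has $P(D(q(\theta),f)\le T)\le e^{-2T}$. Note that $T=o(n)$ by (5.3).

Suppose (i) fails. Take $m=\lfloor c_0\eta n/(4T)\rfloor\in[1,n/2]$. If $l<m$ and $|a_l|\ge1/n$, then

$$-h_l/a_l=\phi-\lambda_lg,\qquad \lambda_l=a_l(b)/a_l,\qquad|\lambda_l|\le n^p,$$

and $\lambda_l=1$ when $b=\beta$. So (5.9) holds with $\eta/2$ in place of $\eta$. Except with probability $e^{-2T}$, Lemma 5.4(b) gives

$$D(q(\theta),f)>cn\eta^2\min\{\varepsilon^2V(m),1\}.$$

By (5.2) and (5.3), $\delta_n^2V(m)\ge c(\eta/M)^\gamma r_n/n$. The right side therefore exceeds $T$ when $C_\eta$ is large.

Now let $p=1$. Suppose that $\nu(g-\phi)$ and $\nu(\phi)$ both exceed $\varepsilon=C_1M\delta_n$, which is at most one by (5.3). Take $m=\lfloor\min\{H,1/\varepsilon,n/2\}\rfloor$, so that $|\beta|^l\ge1/e$ for $l<m$. Put $k_l=h_l/\beta^l$. For $2l<m$, let $\xi=(b/\beta)^l$, with $\xi=1$ if $l=0$. Then $k_l=\xi g-\phi$ and $k_{2l}=\xi^2g-\phi$, so

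$$\xi(g-\phi)=(1+\xi)k_l-k_{2l},\qquad(1-\xi)\phi=\xi k_l-k_{2l}.$$

Use the first identity if $|\xi|\ge1/2$ and the second otherwise. By (2.2), in both cases

$$\varepsilon\le3e\big(\nu(h_l)+\nu(h_{2l})\big).$$

Summing over $l$ gives $\sum_{l<m}\nu(h_l)\ge m\varepsilon/(12e)$. Apply Lemma 5.4(b) with $u_l=\tau=m^{-1/2}$ and level $m\varepsilon/(12e)$. Except with probability $e^{-cn\varepsilon}$,

$$D(q(\theta),f)>cnm\varepsilon^2\ge cn\min\{H\varepsilon^2,\varepsilon\}.$$

Since $V(n/r_n)\le\min\{H,2n/r_n\}$, (5.3) gives $r_n\le Cn\min\{H\delta_n^2,\delta_n\}$. For large $C_1$ we thus have both $D(q(\theta),f)>T$ and $cn\varepsilon\ge2T$. ∎

**Proof of Theorem 2.1 (i) and (ii).** Take $T=Mr_n$ with $M=C/\eta$. By (5.7) and Markov's inequality, $D(q(\hat\theta),f)+J(\hat\theta)\le T$ with probability at least $1-\eta/2$. At most $e^T$ candidates have $J(\theta)\le T$. Apply Lemma 5.5 to this set. ∎

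### 5.4 Proof of the Lower Bounds

We work in the reference model. Take the functions $\phi_1,\dots,\phi_N$ of Lemma 5.2(b) with $r=\lceil C_2r_n\rceil$. Let $j$ be uniform on $\{1,\dots,N\}$, and let $f^j$ be the path generated by $\phi_j$.

We bound the information as in Yang and Barron (1999). Given the covariates, let $Q_\theta$ be the normal law of $y$ with quantile path $q(\theta)$. For every $\theta$, the Kullback–Leibler divergence of the true law from $\sum_\theta w_1(\theta)Q_\theta$ is at most $J(\theta)+\frac12\sum_t\Delta_t(\theta)^2$. By Lemma 5.3, the mutual information between $j$ and the sample is at most $Cr_n$, with $C$ independent of $C_2$. For large $C_2$, Fano's inequality gives

$$P(\check\jmath\ne j)\ge1/2\quad\text{for every, possibly randomized, estimator }\check\jmath. \tag{5.10}$$

Fix such a $C_2$. By (2.2) there is a $c_1\in(0,1/2]$ with

$$\nu\big((\phi_j-\lambda\phi_k)/\delta_n\big)\ge2c_1\qquad(j\ne k,\ |\lambda|\le1). \tag{5.11}$$

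In particular, each difference $f^j-f^k$ with $j\ne k$ satisfies (5.9) with $\varepsilon=\delta_n$ and $\eta=c_1$.

**Proof of Theorem 2.1 (iii).** Suppose that $\nu((\phi_i-\lambda_i\check g)/\delta_n)<c_1$ for two different indices $i=j,k$, labelled so that $|\lambda_j|\le|\lambda_k|$. Put $\lambda=\lambda_j/\lambda_k$, with $0/0=0$. Then

$$\phi_j-\lambda\phi_k=(\phi_j-\lambda_j\check g)-\lambda(\phi_k-\lambda_k\check g),$$

which contradicts (5.11). So at most one index has this property. Use it as $\check\jmath$ when it exists, and apply (5.10). ∎

**Proof of the lower bound in Theorem 3.1.** Apply Lemma 5.4(b) with $m=\lfloor c_0c_1n/(3\log N)\rfloor\asymp n/r_n$. With probability at least $1-1/N$, all pairs $j\ne k$ satisfy

$$D(f^j,f^k)\ge cn\min\{\delta_n^2V(m),1\}\ge c_2r_n,$$

where we used (5.2) and (5.3). On this event, the path closest to $\check q$ is the true one whenever $D(\check q,f^j)<c_2r_n/4$. By (5.10), $D(\check q,f^j)\ge c_2r_n/4$ with probability at least $1/2-1/N$. ∎

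**Proof of Theorem 3.2.** Let $\mathcal D$ consist of $x_0,\dots,x_{t-m-1}$ and $y_1,\dots,y_{t-m}$. Draw $j'$ from the posterior law of $j$ given $\mathcal D$, using independent randomness. By (5.10), $P(j'\ne j)\ge1/2$.

The covariates $x_{t-m},\dots,x_{t-1}$ are independent of $(\mathcal D,j,j')$. So $\check q_t-f_t^j$ and $\check q_t-f_t^{j'}$ have the same law. Lemma 5.4(a), applied given $(\mathcal D,j,j')$, yields

$$2E|\psi(\check q_t-f^j_t)|\ge E|\psi(f^j_t-f^{j'}_t)|\ge c\min\{\delta_n\sqrt{V(m)},1\}.$$

Jensen's inequality completes the proof. ∎

### 5.5 Proof of Theorem 2.2

**Claim (The network can correct its own path).** Except with probability $K/n+C/\log n$, the ReLU sieve contains a parameter $\theta^*$ with $\sum_t\Delta_t(\theta^*)^2\le r_n\log n$.

We use two approximation results, which give uniform error $Cr^{-\kappa}$ on the unit ball of $\Phi$ with bounded weights. For Hölder functions, $\mathcal O(r\log r)$ non-zero parameters and depth $\mathcal O(\log r)$ suffice (Schmidt-Hieber, 2020, Theorem 5). For Barron functions, $\mathcal O(r(\log r)^{(3d+4)/(d+2)})$ parameters and depth $\mathcal O(\log^2r)$ suffice (Ma and Yang, 2026, Theorem 2.1). After adjusting the output bias, we obtain a network $g_0$ with at most $S/2$ parameters such that $h=g_0-\phi$ has $\pi(h)=0$ and $\|h\|_\infty\le C\delta_n$.

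Let $m=\lceil n/r_n\rceil$. Call $t\le n$ a correction date if $km-p<t\le km$ for some $k\ge1$. Starting from zero, define

$$\Delta_t=\sum_j\beta_j\Delta_{t-j}+h(x_{t-1})+\zeta_t .$$

At correction dates, $\zeta_t$ is chosen to make $\Delta_t=0$. Otherwise $\zeta_t=0$. Every block then starts from the zero state. Hence $|\zeta_t|\le Cn^p$, and (5.4) gives

$$E\sum_t\Delta_t^2\le Cn\delta_n^2V(m)\le Cr_n .$$

With probability at least $1-K/n$, the first coordinates of $x_0,\dots,x_{n-1}$ are $n^{-3}$-separated. We then memorize each correction on a thin slab, as in Baum (1988). The hat function $\Lambda(u)=(u+1)_+-2u_++(u-1)_+$ uses three ReLU units. The network

$$g^*(x)=g_0(x)+\sum_t\zeta_t\,\Lambda\big(n^3(x^{(1)}-x^{(1)}_{t-1})\big)$$

has $\mathcal O(r_n)$ additional parameters and lies in the sieve. It satisfies $g^*(x_{t-1})=g_0(x_{t-1})+\zeta_t$ for all $t$. With the true $\beta$ and initial values, its error path is $\Delta_t$. Markov's inequality proves the claim.

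**Discretization.** There are at most $(CS)^{2S}$ network graphs. On each of them, the function and the path are Lipschitz in the parameters, with constant $\exp(C\log^4n)$, uniformly in the covariates. Put $Q=CS\log^4n$. By (5.3), there is a non-random subset $\Theta'$ of the sieve, of size at most $e^Q$, that approximates every parameter within $1/n$ along the path and within $\delta_nn^{-p-1}$ uniformly in $g$.

**The criterion function.** Put $e_t=y_t-f_t$ and

$$Z_t(v)=\ell_\alpha(e_t-v)-\ell_\alpha(e_t)=\int_0^v(\mathbb 1\{e_t\le u\}-\alpha)\,du .$$

This function is 1-Lipschitz. For $\mathcal F_{t-1}$-measurable $v$, Assumption 2.1 gives

$$\frac{|v\psi(v)|}{2K}\le E[Z_t(v)\mid\mathcal F_{t-1}]\le\frac{Kv^2}2 .$$

By Hoeffding's lemma, $E[e^{Z_t(v)}\mid\mathcal F_{t-1}]\le e^{Kv^2}$. So, except with probability $e^{-Q}$, all $\theta\in\Theta'$ satisfy

$$\sum_tZ_t(\Delta_t)\le K\sum_t\Delta_t^2+2Q. \tag{5.12}$$

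Let $L=2K\log n$ and $\varrho=1/(2KL)$, and write $\bar v$ for $v$ clipped to $[-L,L]$. Except with probability $K/n$, all $|e_t|<L$. In that case $Z_t(v)\ge Z_t(\bar v)$ for all $v$. The conditional mean of $Z_t(\bar v)$ is at least $\varrho\bar v^2$, so Hoeffding's lemma gives $E[e^{-\varrho Z_t(\bar v)}\mid\mathcal F_{t-1}]\le e^{-\varrho^2\bar v^2/2}$. Except with probability $K/n+e^{-Q}$, all $\theta\in\Theta'$ therefore satisfy

$$\sum_tZ_t(\Delta_t)\ge\frac\varrho2D(q(\theta),f)-\frac{2Q}\varrho. \tag{5.13}$$

Let $\tilde\theta'$ and $\theta^{*\prime}$ be the approximations in $\Theta'$ of $\tilde\theta$ and $\theta^*$. The criterion at $\tilde\theta'$ exceeds that at $\theta^{*\prime}$ by at most 3. Apply (5.13) to the first and (5.12) to the second. With probability tending to one,

$$D(q(\tilde\theta'),f)\le CQ/\varrho^2\le Cr_n\log^9n,$$

and the same bound follows for $\tilde\theta$.

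Finally, apply Lemma 5.5 to $\Theta'$ with $M=C\log^9n$ and tolerance $\eta/2$. Its conclusions pass from $\tilde g'$ to $\tilde g$, because $|\lambda|\,\|\tilde g-\tilde g'\|_\infty\le\delta_n/n$ for $|\lambda|\le n^p$. ∎
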